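# A sequential quantum union bound without a tunable parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that projective tests arrive one at a time, and that we must stop at the first test accepting a given quantum state. If each test is simply measured on arrival, the union bound of Khabbazi Oskouei, Mancini, and Wilde charges a prefactor $1+c$ to the intended test and $2+c+c^{-1}$ to the earlier ones. We ask whether every sequential measurement is subject to such a trade-off, and we show that it is not. An explicit measurement that may revisit earlier tests, but knows nothing about later ones, attains the prefactors $1$ and $8$ on any separable Hilbert space. No measurement can replace this $8$ by $4.1$ for all sequences of tests. We then quantify the cost of revisiting. For $L\ge3$ black-box tests, $q\ge3$ queries per round, and $0\le c\le1$, the best prefactor for the earlier tests is of order $1+\min\{c^{-1},L/q^2\}$, up to a factor $O(\log^2q)$. For black-box protocols that never revisit a test, the original trade-off is exactly optimal as $L\to\infty$, for $0<c\le1$.

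## 1 Introduction

A common use of the union bound is to analyze a search that halts at its first success. If events $A_1,A_2,\ldots$ are inspected in order, then

$$1-\Pr\{\text{the search stops at }i\}\le\Pr\{A_i^c\}+\sum_{j<i}\Pr\{A_j\}.\tag{1.1}$$

Two features of (1.1) matter in applications. Events after the $i$th play no role, so they need not be unlikely or even known. Also, the first term has prefactor one, so the bound remains accurate when that term is not small.

In the quantum setting, the events become projectors $T_1,\ldots,T_L$, which we call *tests*. Throughout, we write

$$P_i\equiv I-T_i,\qquad K_i\equiv P_i\cdots P_1,\qquad S_i\equiv T_1+\cdots+T_i,$$

with $K_0=I$ and $S_0=0$. A search is described by operators $M_1,\ldots,M_L\ge0$ with $\sum_iM_i\le I$. On a state $\rho$, it stops in round $i$ with probability $\operatorname{Tr}\{M_i\rho\}$. We say that this measurement *obeys the $(a,b)$ bound* if

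$$I-M_i\le a\,(I-T_i)+b\sum_{j<i}T_j\qquad\text{for all }i.\tag{1.2}$$

The *plain* sequential measurement performs $\{T_i,P_i\}$ in round $i$, so that $M_i=K_{i-1}^\dagger T_iK_{i-1}$. Gao [2] proved that it obeys the $(4,4)$ bound. Khabbazi Oskouei, Mancini, and Wilde [1] proved that it obeys the $(1+c,\,2+c+c^{-1})$ bound for every $c>0$. Write $\alpha=\operatorname{Tr}\{P_i\rho\}$ and $\beta=\operatorname{Tr}\{S_{i-1}\rho\}$. The best choice of $c$ then bounds the error probability by

$$\alpha+2\beta+2\sqrt{\beta(\alpha+\beta)}.\tag{1.3}$$

For fixed $\alpha>0$, the earlier tests thus cost order $\sqrt\beta$, against $\beta$ in (1.1).

O'Donnell and Venkateswaran [3] showed that the prefactors of [1] are tight for the plain measurement. This leaves open whether the parameter $c$ is forced by the need to decide sequentially, or only by that particular way of deciding.

## 2 Summary of results

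Call a rule for constructing $\{M_i\}$ *causal* if $M_i$ depends only on $T_1,\ldots,T_i$. A causal rule can be carried out round by round on one copy of the state. To see this, let $N_i=I-\sum_{j\le i}M_j$. Since $N_i\le N_{i-1}$, there is a contraction $C_i$ with $C_iN_{i-1}^{1/2}=N_i^{1/2}$, and it serves as the Kraus operator for continuing past round $i$.

Our main result is that a causal rule can dispense with $c$.

**Theorem 1 (Parameter-free sequential union bound).** *Let $T_1,\ldots,T_L$ be projectors on a separable Hilbert space. For $t>0$, define*

$$g_t(x)\equiv\frac{x}{t+(1-t)x},\qquad N_i\equiv g_t(K_i^\dagger K_i),\qquad M_i\equiv N_{i-1}-N_i.\tag{2.1}$$

*Then $\{M_i\}$ is a causal measurement. For $t=3/2$, it satisfies*

$$I-M_i\le(I-T_i)+8\sum_{j<i}T_j\qquad\text{for all }i.\tag{2.2}$$

*For $t=4/5$, it obeys the $(3.6,\,3.6)$ bound.*

The plain measurement is the case $t=1$. Taking $t=3/2$ replaces (1.3) by $\alpha+8\beta$, while taking $t=4/5$ goes below Gao's factor of four. We do not determine the optimal constant in (2.2), but $8$ is within a factor of two of it.

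**Theorem 2.** *Suppose that every finite sequence of projectors on a finite-dimensional space admits a measurement, causal or not, obeying the $(1,b)$ bound. Then $(b+1)\ln b\ge2b-1$. In particular, $b>4.1$.*

The measurement (2.1) makes use of the earlier tests in every round. To quantify how much revisiting is needed, we treat the tests as black boxes.

A *protocol* has a finite-dimensional workspace, prepared in a pure state and kept between rounds. The workspace carries mutually orthogonal address projectors $\Pi_1,\ldots,\Pi_L$, which need not sum to the identity. Round $i$ consists of at most $q$ *queries*

$$O_i\equiv I-2\sum_{j\le i}T_j\otimes\Pi_j,\tag{2.3}$$

interleaved with unitaries on the workspace. It ends with a binary projective measurement of the workspace, which decides whether to stop. Only the queries depend on the tests or act on the measured system. Randomness and intermediate measurements are covered by purification. The plain measurement needs one query per round.

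Let $b^*(L,q,c)$ be the infimum of those $b$ for which some protocol obeys the $(1+c,b)$ bound on all sequences of $L$ projectors.

**Theorem 3 (Cost of removing the parameter).** *There is a universal constant $C$ such that, for $L\ge3$, $q\ge3$, and $0\le c\le1$,*

$$\frac{(1+c)^2}{c+16q^2/(L-2)}-c\ \le\ b^*(L,q,c)\ \le\ \min\left\{2+c+\frac1c,\ \ C\left(1+\frac{L\ln^2q}{q^2}\right)\right\},\tag{2.4}$$

*where $1/0=\infty$.*

The choice $T_1=T_2=I$ shows that $b\ge1$ in (1.2). Hence (2.4) determines $b^*$ to be of order $1+\min\{c^{-1},L/q^2\}$, up to a factor $O(\log^2q)$. In particular, attaining $c=0$ with bounded $b$ requires $\Omega(\sqrt L)$ queries per round, and $O(\sqrt L\log L)$ suffice. If $c>0$ is fixed and $q=o(\sqrt L)$, the lower bound tends to $2+c^{-1}$, which is within $c$ of the prefactor in [1].

When revisiting is forbidden, the answer is exact. Call a protocol *one-pass* if round $i$ uses $I-2T_i\otimes\Pi_i$ in place of $O_i$, any finite number of times.

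**Proposition 4.** *For $0<c\le1$, one-pass protocols obeying the $(1+c,b)$ bound on all sequences of projectors exist for every $L$ if and only if $b\ge2+c+c^{-1}$. For $c=0$, no finite $b$ is possible, and $b<4$ is impossible for every $c\ge0$.*

**Earlier work.** Union bounds for the plain measurement, and their use in decoding, were developed in [4, 5, 6, 7] before [2, 1, 3]. The prefactors $1+c$ and $2+c+c^{-1}$ also occur in the Hayashi–Nagaoka inequality [8] for the square-root measurement.

The closest result to Theorem 1 is due to Cheng [9], who removed these prefactors from one-shot coding theorems (see also [10]). In the form stated in [11, Proposition 2.2], the average error of the pretty good measurement of an ensemble obeys the classical union bound with a sum over *all* $j\ne i$. That measurement depends on the whole ensemble, and the bound charges for later tests as well as earlier ones. By Theorem 2, its unit prefactors cannot be retained when the sum is restricted to $j<i$. The recent bounds of [12, 13] concern a different quantity, the sum of pairwise discrimination errors. We know of no earlier bound of the form (1.2) with $a=1$ and a universal $b$.

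Several of our tools are borrowed. The maps $g_t$ are known order automorphisms of the operator interval $[0,I]$; see [14]. Simplex configurations, which we use for Theorem 2, are also the extremal examples in [13]. The protocol behind Theorem 3 treats detected disturbance as a reason to stop, an idea used for a different task in [15].

Sections 3, 4, and 5 prove Theorems 1, 2, and 3, and Section 5 also proves Proposition 4. Section 6 extends Theorem 1 to non-projective tests, Section 7 applies it to communication, and Section 8 concludes.

## 3 Proof of Theorem 1

For a Hermitian operator $X$ and a vector $\psi$, we use the shorthand $X[\psi]\equiv\langle\psi,X\psi\rangle$. The first lemma is the telescoping argument of [1, 3], stated with an arbitrary second vector and for both orders of the product.

**Lemma 5.** *Let $0\le A_j\le I$ and $\sum_{j=1}^nA_j\le Z$, and set $K=(I-A_n)\cdots(I-A_1)$. Given a vector $\psi$, let $\delta=\psi-K\psi$ and $\ell=\|\psi\|^2-\|K\psi\|^2$. Then, for every vector $x$,*

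$$|\langle x,\delta\rangle|^2\le Z[x]\,\ell,\tag{3.1}$$

$$|\langle x,\delta\rangle|^2\le(I-KK^\dagger)[x]\;Z[\psi].\tag{3.2}$$

*Moreover, $\ell\le4Z[\psi]$ and $\|\delta\|^2\le Z[\psi]$.*

**Proof.** Set $\psi_0=\psi$ and $\psi_j=(I-A_j)\psi_{j-1}$. Then $\delta=\sum_jA_j\psi_{j-1}$ and

$$\ell=\sum_j(2A_j-A_j^2)[\psi_{j-1}]\ge\sum_jA_j[\psi_{j-1}].$$

The Cauchy–Schwarz inequality gives (3.1). Applying (3.1) to the reversed product $K^\dagger$, with $x$ and $\psi$ exchanged, gives (3.2). The last two claims follow from

$$\ell+\|\delta\|^2=2\operatorname{Re}\langle\psi,\delta\rangle\le2\sqrt{Z[\psi]\,\ell}.\qquad\blacksquare\tag{3.3}$$

The second lemma expresses $N_{i-1}$ and $N_i$ as maxima of the same function.

**Lemma 6.** *Fix $i$ and $\psi$. Let $K=K_{i-1}$ and $D=I-KK^\dagger$, and define*

$$f(x)\equiv2\operatorname{Re}\langle x,K\psi\rangle-\|x\|^2-(t-1)D[x].$$

*The operators in (2.1) satisfy*

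$$N_{i-1}[\psi]=\max_xf(x),\qquad N_i[\psi]=\max_{x\in\operatorname{ran}P_i}f(x).\tag{3.4}$$

**Proof.** Let $B_j=tI+(1-t)K_jK_j^\dagger$, so that $B_j\ge\min\{1,t\}I$. Then $N_j=K_j^\dagger B_j^{-1}K_j$, and completing the square gives

$$N_j[\psi]=\max_x\big\{2\operatorname{Re}\langle x,K_j\psi\rangle-B_j[x]\big\}.$$

For $j=i-1$, the expression in braces is $f(x)$. For $j=i$, it is $f(P_ix)-t\|T_ix\|^2$, because $K_i=P_iK$. $\blacksquare$

**Proof of Theorem 1.** Lemma 6 gives $I=N_0\ge N_1\ge\cdots\ge0$. Thus $\{M_i\}$ is a measurement, and it is causal by its definition.

Fix $i$ and $\psi$, and apply Lemma 5 to $T_1,\ldots,T_{i-1}$ with $Z=S_{i-1}$. Write $s=S_{i-1}[\psi]$. We bound the two terms of

$$(I-M_i)[\psi]=(I-N_{i-1})[\psi]+N_i[\psi].\tag{3.5}$$

*The case $t=3/2$.* For $t>1$ and $x\in[0,1]$, we have $1-g_t(x)\le t(1-x)$. Therefore

$$(I-N_{i-1})[\psi]\le t\ell\le4ts.$$

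For $x\in\operatorname{ran}P_i$, inequality (3.2) gives

$$\begin{aligned}
f(x)&=\big(2\operatorname{Re}\langle x,P_i\psi\rangle-\|x\|^2\big)-2\operatorname{Re}\langle x,\delta\rangle-(t-1)D[x]\\
&\le P_i[\psi]+2\sqrt{s\,D[x]}-(t-1)D[x]\\
&\le P_i[\psi]+\frac{s}{t-1}.
\end{aligned}$$

Here the term $(t-1)D[x]$, which is absent for the plain measurement, absorbs the disturbance $\delta$ at no cost to the prefactor of $P_i[\psi]$. By (3.4) and (3.5), the measurement obeys the $(1,\,4t+(t-1)^{-1})$ bound. Setting $t=3/2$ proves (2.2).

*The case $t=4/5$.* Since $D\le I$ and $1/3.6+1/1.92\le t$, every $x\in\operatorname{ran}P_i$ satisfies

$$f(x)\le2\operatorname{Re}\langle x,P_i\psi-\delta\rangle-t\|x\|^2\le3.6\,P_i[\psi]+1.92\,\|\delta\|^2.$$

By (3.2), we have $D[y]\ge2\operatorname{Re}\langle y,\delta\rangle-s$ for every $y$. Hence

$$\begin{aligned}
(I-N_{i-1})[\psi]\le\|\psi\|^2-f(y)&=\|\psi-y\|^2+2\operatorname{Re}\langle y,\delta\rangle-(1-t)D[y]\\
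&\le\|\psi-y\|^2+2t\operatorname{Re}\langle y,\delta\rangle+(1-t)s.
\end{aligned}$$

Take $y=\psi-t\delta$ and write $r=\operatorname{Re}\langle\psi,\delta\rangle$. The last expression becomes $1.6r-0.64\|\delta\|^2+0.2s$. Adding the two estimates and using (3.3), we obtain

$$\begin{aligned}
(I-M_i)[\psi]-3.6\,P_i[\psi]&\le0.2s+1.6r+1.28\|\delta\|^2\\
&\le0.2s+4.16\sqrt{s\ell}-1.28\,\ell\ \le\ 3.58\,s.\qquad\blacksquare
\end{aligned}$$

## 4 Proof of Theorem 2

We extract a triangular matrix from the measurement and compare its determinant with its trace. Recall that $b\ge1$.

Fix $\theta\in(0,1)$. Let $v_1,\ldots,v_n\in\mathbb C^n$ be unit vectors with $\langle v_j,v_k\rangle=-\theta/n$ for $j\ne k$. Their Gram matrix $G$ has the eigenvalue $1+\theta/n$ with multiplicity $n-1$, and its remaining eigenvalue is $1-\theta+\theta/n$. Take $T_j=|v_j\rangle\langle v_j|$ for $j\le n$, and $T_{n+1}=I$. If $\{M_i\}$ obeys the $(1,b)$ bound, then

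$$\sum_{i\le n}M_i\le I,\qquad\sum_{i\le n}M_i\le I-M_{n+1}\le bS_n.\tag{4.1}$$

Use the coordinates $z_j=\langle v_j,\psi\rangle$, in which $\|\psi\|^2=G^{-1}[z]$ and $S_n[\psi]=\|z\|^2$. For $i\le n$, the bound (1.2) reads

$$|z_i|^2\le\|M_i^{1/2}\psi\|^2+b\sum_{j<i}|z_j|^2.$$

By the Riesz representation theorem, there are vectors $x,y$, depending on $i$, such that $\|x\|^2+\|y\|^2\le1$ and

$$z_i=\langle x,M_i^{1/2}\psi\rangle+\sqrt b\sum_{j<i}y_jz_j\qquad\text{for all }\psi.$$

The coordinates are linearly independent, so $x\ne0$. Define row $i$ of a lower triangular matrix $X$ by $X_{ii}=1/\|x\|$ and $X_{ij}=-\sqrt b\,y_j/\|x\|$ for $j<i$. With $u_i\equiv X_{ii}^2-1\ge0$, we have

$$|(Xz)_i|^2\le M_i[\psi],\qquad\sum_{j<i}|X_{ij}|^2\le b\,u_i.$$

Let $\Gamma=X^\dagger X$. By (4.1), $\Gamma\le G^{-1}$ and $\Gamma\le bI$. Furthermore,

$$\operatorname{Tr}\Gamma\le n+(b+1)\sum_iu_i,\qquad\ln\det\Gamma=\sum_i\ln(1+u_i).\tag{4.2}$$

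Each $u_i$ is small, because

$$1+u_i\le\Gamma_{ii}\le(G^{-1})_{ii}\le1+\frac1{n(1-\theta)}.$$

Set $\phi(\lambda)=\ln\lambda-(\lambda-1)/(b+1)$. Combining (4.2) with $\ln(1+u)\ge u-u^2/2$ gives

$$\operatorname{Tr}\phi(\Gamma)\ge-\frac1{2n(1-\theta)^2}.$$

The function $\phi$ increases on $(0,b+1]$. The largest eigenvalue of $\Gamma$ is at most $b$, and the others are at most $(1+\theta/n)^{-1}$, since $\Gamma\le G^{-1}$. Therefore

$$\phi(b)+(n-1)\,\phi\!\left(\frac1{1+\theta/n}\right)\ge-\frac1{2n(1-\theta)^2}.$$

Letting $n\to\infty$ gives $\phi(b)\ge\theta b/(b+1)$. Letting $\theta\to1$ then gives $(b+1)\ln b\ge2b-1$. Finally, the function $(b+1)\ln b-2b+1$ is nondecreasing, and it is negative at $b=4.1$ because $5.1\ln4.1<7.197$. $\blacksquare$

## 5 Query cost of removing the parameter

Both lower bounds in this section use the following consequence of (1.2).

**(★)** If $T_1=\cdots=T_{i-1}=0$ and $T_i=I$, the protocol stops in round $i$ with certainty. In particular, as long as all tests so far are zero, it continues with certainty in every round before the $L$th.

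### 5.1 Proof of Proposition 4

Sufficiency is [1, Theorem 1]. For necessity, note that round $i$ of a one-pass protocol applies a unitary of the form $T_i\otimes U_i+P_i\otimes V_i$. Let $w_i$ be the workspace state after $i$ rounds with zero tests.

Let $i<L$. By (★), the vector $U_iw_{i-1}$ lies in the stopping subspace, while $V_iw_{i-1}=w_i$ lies in the continuing subspace. By induction, the part of an input $\psi$ that survives $i$ rounds is $K_i\psi\otimes w_i$. The protocol therefore agrees with the plain measurement in all rounds $i<L$.

We now use the qubit example of [3, Section 3.6]. Let $i=L-1$ and $0<k<1$. Let $P_1,\ldots,P_{i-1},T_i$ project onto real lines making angles $(-1)^j\epsilon k^{i-j}$ with the input vector, for $j=1,\ldots,i$. Comparing the terms of order $\epsilon^2$ in (1.2) gives

$$k^{2(i-1)}+(1+k)^2\sum_{j=2}^ik^{2(i-j)}\le a+b\sum_{j<i}k^{2(i-j)}.$$

As $L\to\infty$, this becomes

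$$(1+k)^2\le a(1-k^2)+bk^2,$$

which extends to $k=1$ by continuity. The choice $k=1$ gives $b\ge4$. For $a=1+c$ with $0<c\le1$, the choice $k=c$ gives $b\ge2+c+c^{-1}$. For $a=1$, the inequality fails when $k$ is small. $\blacksquare$

### 5.2 Lower bound in Theorem 3

We hide one nonzero test among many zero tests and apply a two-sided form of the hybrid argument of [16].

Let $a=1+c$ and $n=L-2$. On a qubit, set

$$v=\cos\epsilon\,|0\rangle+\sin\epsilon\,|1\rangle,\qquad v^\perp=-\sin\epsilon\,|0\rangle+\cos\epsilon\,|1\rangle,$$

with $\epsilon>0$ small. For $j\le n$, *instance $j$* has $T_j=|1\rangle\langle1|$, $T_{n+1}=|v\rangle\langle v|$, and all other tests zero.

By (★), the input $|1\rangle$ stops in round $j$. The input $|0\rangle$ reaches round $n+1$ with a workspace state $w$ that depends on neither $j$ nor $\epsilon$. Thus $M_{n+1}=(1-p_j)|0\rangle\langle0|$, where $p_j$ is the probability that this input continues past round $n+1$. Evaluating (1.2) on $|0\rangle+z\sin\epsilon\,|1\rangle$, for real $z$, gives

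$$\frac{p_j}{\sin^2\epsilon}\le a(1-z\cos\epsilon)^2+(b-1)z^2.\tag{5.1}$$

To bound $p_j$ from below, consider a *reference run* of round $n+1$ in which $T_j$ is replaced by zero. Just before the $k$th query, the reference run has mapped

$$v\otimes w\ \mapsto\ v\otimes\alpha_k,\qquad v^\perp\otimes w\ \mapsto\ \Phi_k\equiv v^\perp\otimes\beta_k,$$

where $\alpha_k,\beta_k$ are unit vectors independent of $j$ and $\epsilon$. It has therefore mapped $|0\rangle\otimes w$ to

$$\Psi_k=\cos\epsilon\;v\otimes\alpha_k-\sin\epsilon\;v^\perp\otimes\beta_k.$$

Let $\Psi_k^j$ be the corresponding state in the actual run on instance $j$. Define

$$X_j=\sum_k\|\Pi_j(\alpha_k-\beta_k)\|,\qquad Y_j=\sum_k\|\Pi_j\beta_k\|.$$

The Cauchy–Schwarz inequality gives $\sum_jX_jY_j\le2q^2$. Fix $j\le n$ with $X_jY_j\le2q^2/n$.

The actual query equals the reference query times $I-2\Delta$, where $\Delta=|1\rangle\langle1|\otimes\Pi_j$. It follows that

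$$\|\Psi^j_k-\Psi_k\|\le2\sum_{k'<k}\|\Delta\Psi_{k'}\|.$$

Also $\|\Delta\Psi_k\|\le\sin\epsilon\,\|\Pi_j(\alpha_k-\beta_k)\|$. Together these imply $\|\Delta\Psi_k^j\|\le2X_j\sin\epsilon$ for every $k$.

The inner product $\langle\Phi_k,\Psi_k^j\rangle$ starts at $-\sin\epsilon$ and is unaffected by the workspace unitaries. The $k$th query changes it by at most

$$2|\langle\Phi_k,\Delta\Psi_k^j\rangle|\le4\|\Pi_j\beta_k\|\,X_j\sin\epsilon.$$

Its final modulus is therefore at least $(1-8q^2/n)\sin\epsilon$. By (★), the final value of $\Phi$ lies in the continuing subspace, since $n+1<L$. Consequently,

$$p_j\ge(1-16q^2/n)\sin^2\epsilon.$$

Insert this into (5.1), let $\epsilon\to0$, and choose $z=a/(a+b-1)$. The result is

$$1-\frac{16q^2}{n}\le a-\frac{a^2}{a+b-1},$$

which rearranges to the lower bound in (2.4). $\blacksquare$

### 5.3 Upper bound in Theorem 3

The first term of the minimum in (2.4) is attained by the plain measurement [1]. For the second, we construct a protocol with $a=1$. Set

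$$d=\left\lfloor\frac{q-1}2\right\rfloor,\qquad\mu_0=\frac{\ln(16d)}d,\qquad\tau=\min\left\{1,\frac1{L\sinh^2\mu_0}\right\},\qquad\nu=\frac1{2d}.$$

Then $\nu\le1/2$ and $\nu^2\tau L\le1/4$. Define

$$R_i\equiv(I+\tau S_{i-1})^{-1},\qquad H_i\equiv\tau^{-1}(I-R_i)\le S_{i-1}.$$

The protocol passes each new test through a filter close to $R_i$. The following lemma, proved in Appendix A, supplies the filter.

**Lemma 7.** *There are a probe state $\omega$ and unitaries $U_i$ on the system and probe with the following properties. Each of $U_i$ and $U_i^\dagger$ can be implemented with $d$ queries in round $i$. The operator $E_i\equiv\langle\omega|U_i|\omega\rangle$ is a real polynomial in $S_{i-1}$, and*

$$R_i\le E_i\le R_i+\nu(I-R_i).\tag{5.2}$$

Round $i$ takes a fresh probe in the state $\omega$ and proceeds as follows.

1. Apply $U_i$.
2. Coherently set a fresh flag on the range of $T_i\otimes|\omega\rangle\langle\omega|$, using one query.
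3. Apply $U_i^\dagger$.
4. Continue if and only if the flag is unset and the probe is found in $\omega$.

This uses $2d+1\le q$ queries. The Kraus operator for continuing is

$$\langle\omega|U_i^\dagger\big(I-T_i\otimes|\omega\rangle\langle\omega|\big)U_i|\omega\rangle=I-A_i,\qquad A_i\equiv E_iT_iE_i.$$

Each test is revisited in every later round. The next lemma ensures that its contribution to the error does not accumulate.

**Lemma 8.** *For every $i$, we have $\sum_{j<i}A_j\le5H_i$.*

**Proof.** We telescope resolvents, as in the analysis of online regression [17]. Since $\tau\le1$, the Woodbury identity gives

$$R_j-R_{j+1}=\tau R_jT_j(I+\tau T_jR_jT_j)^{-1}T_jR_j\ge\frac\tau2R_jT_jR_j.$$

Summing yields $\sum_{j<i}R_jT_jR_j\le2H_i$. The operators in (5.2) commute, so for $j<i$,

$$(E_j-R_j)^2\le\nu^2(I-R_j)\le\nu^2\tau H_i.$$

Finally, $A_j\le2R_jT_jR_j+2(E_j-R_j)^2$. Hence $\sum_{j<i}A_j\le(4+2\nu^2\tau L)H_i\le5H_i$. $\blacksquare$

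Now fix $i$ and $\psi$, and write $E=E_i$, $H=H_i$, and $\gamma=\sqrt{H[\psi]}$. Let

$$\chi=(I-A_{i-1})\cdots(I-A_1)\psi=\psi-\delta.$$

Lemma 5, with $Z=5H$, gives

$$\ell\le20\gamma^2,\qquad\|\delta\|^2\le5\gamma^2,\qquad|\langle x,\delta\rangle|\le10\gamma\sqrt{H[x]}.\tag{5.3}$$

Set $F=I-E^2$. The operators $E,F,H$ commute, and (5.2) implies

$$0\le E\le I,\qquad I-E\le\tau H,\qquad\tfrac\tau2H\le F\le2\tau H.\tag{5.4}$$

In particular, $\sqrt{F[\chi]}\le\sqrt{F[\psi]}+\|\delta\|\le(\sqrt2+\sqrt5)\gamma\le4\gamma$.

Let $z=P_iE\chi$, so that $(I-A_i)\chi=Ez+F\chi$. Expanding the squared norm gives

$$\|(I-A_i)\chi\|^2\le\|z\|^2-F[z]+8\gamma\sqrt{F[z]}+16\gamma^2.\tag{5.5}$$

Since $z\in\operatorname{ran}P_i$, we also have

$$\|z\|^2=2\operatorname{Re}\langle z,E\chi\rangle-\|z\|^2\le P_i[\psi]+2|\langle z,\psi-E\chi\rangle|.\tag{5.6}$$

Because $\psi-E\chi=E\delta+(I-E)\psi$, inequalities (5.3) and (5.4) yield

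$$|\langle z,\psi-E\chi\rangle|\le11\gamma\sqrt{H[z]}\le16\gamma\sqrt{F[z]/\tau}.\tag{5.7}$$

Combining (5.3) with (5.5)–(5.7), we find that

$$\begin{aligned}
(I-M_i)[\psi]&=\ell+\|(I-A_i)\chi\|^2\\
&\le P_i[\psi]+36\gamma^2+40\gamma\sqrt{F[z]/\tau}-F[z]\\
&\le P_i[\psi]+\frac{436}{\tau}\,S_{i-1}[\psi].
\end{aligned}$$

As $\mu_0\le\ln16$, we have $\sinh\mu_0\le3\mu_0$, and so $1/\tau\le\max\{1,\,9L\ln^2(16d)/d^2\}$. Since $q/4\le d\le q$, this completes the proof of Theorem 3. $\blacksquare$

## 6 Generalization to POVMs

Theorem 1 extends to arbitrary binary tests by a Naimark dilation, as in [7] and [1, Section 4].

**Corollary 9.** *Let $0\le\Lambda_i\le I$ act on a separable Hilbert space, for $i=1,\ldots,L$. There is a measurement $\{M_i\}$, with $M_i$ depending only on $\Lambda_1,\ldots,\Lambda_i$, such that*

$$I-M_i\le(I-\Lambda_i)+8\sum_{j<i}\Lambda_j\qquad\text{for all }i.$$

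**Proof.** Attach one probe qubit for each $i$. On the system and the $i$th probe, define the projector

$$T_i=\begin{pmatrix}\Lambda_i&\sqrt{\Lambda_i(I-\Lambda_i)}\\ \sqrt{\Lambda_i(I-\Lambda_i)}&I-\Lambda_i\end{pmatrix}.$$

Apply Theorem 1, and take the expectation of (2.2) in the probe state $|0\cdots0\rangle$. This map is positive and unital, and it sends $T_i$ to $\Lambda_i$. $\blacksquare$

## 7 Application to sequential decoding

In position-based coding [18], the sender and receiver share copies of a state $\rho_{RA}$. Message $m$ is sent by transmitting the $m$th $A$ system through a channel $\mathcal N_{A\to B}$. Let $\zeta_{RB}=\mathcal N_{A\to B}(\rho_{RA})$, and recall that

$$I_H^\varepsilon(R;B)_\zeta\equiv-\log_2\inf\big\{\operatorname{Tr}\{\Lambda(\zeta_R\otimes\zeta_B)\}:\ 0\le\Lambda\le I,\ \operatorname{Tr}\{\Lambda\zeta_{RB}\}\ge1-\varepsilon\big\}.$$

**Corollary 10.** *Let all Hilbert spaces be separable, and let $0<\eta<\varepsilon<1$. Suppose that*

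$$\log_2L\le I_H^{\varepsilon-\eta}(R;B)_\zeta-\log_2(8/\eta).\tag{7.1}$$

*Then $L$ messages can be decoded with maximal error probability at most $\varepsilon$ by a receiver who irrevocably accepts or rejects candidate $i$ before accessing $R_{i+1}$.*

**Proof.** Let $\Lambda$ be feasible for $I_H^{\varepsilon-\eta}$, and let $\Lambda_i$ be its copy on $R_iB$. The measurement of Corollary 9 involves only $BR_1\cdots R_i$ in its first $i$ rounds. Its error probability on message $m$ is at most

$$\varepsilon-\eta+8(m-1)\operatorname{Tr}\{\Lambda(\zeta_R\otimes\zeta_B)\}.$$

Since $m-1<L$, condition (7.1) allows us to choose $\Lambda$ so that the last term is at most $\eta$ for every $m$. $\blacksquare$

The bound for the sequential decoder of [1] subtracts $\log_2(4\varepsilon/\eta^2)$ in place of $\log_2(8/\eta)$. For $n$ channel uses, fixed $\varepsilon$, and $\eta=1/\sqrt n$, (7.1) gains $\frac12\log_2n-O(1)$ bits over it. This is not a new capacity bound, since Cheng's collective decoder subtracts only $\log_2(1/\eta)$ [9]. It shows that a sequential receiver comes within three bits of that guarantee.

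## 8 Conclusion

The tunable parameter in the quantum union bound reflects limited access to earlier tests. It is unavoidable for one-pass protocols, and it persists for black-box protocols making $o(\sqrt L)$ queries per round. It can be removed with $O(\sqrt L\log L)$ queries per round. With unrestricted access to the earlier tests, the classical bound (1.1) holds with a factor of eight on its second term only.

Two quantitative questions remain. The best constant in (2.2) lies in $(4.1,\,8]$, and we do not know its value or whether it changes when the measurement may depend on later tests. We also do not know whether the factor $\ln^2q$ in Theorem 3 is necessary.

## Appendix A: Proof of Lemma 7

We use a linear combination of Grover iterates, following the Chebyshev method of [19].

*The polynomial.* For $\mu>0$, the Poisson kernel identity reads

$$r_\mu(\theta)\equiv\frac{\sinh^2\mu}{\sinh^2\mu+\sin^2(\theta/2)}=1-2\tanh\mu\sum_{k\ge1}e^{-2\mu k}(1-\cos k\theta).\tag{A.1}$$

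Choose $\mu$ so that $\tau L\sinh^2\mu=1$. Then $\mu\ge\mu_0$, and $r_\mu(\theta)=(1+\tau s)^{-1}$ when $s=L\sin^2(\theta/2)$.

Let $p_k=2e^{-2\mu k}\tanh\mu$ for $1\le k\le d$. These numbers sum to at most $1-\tanh\mu$, so $p_0=1-\sum_{k=1}^dp_k$ completes them to a probability distribution. Define $h(\theta)=\sum_{k=0}^dp_k\cos k\theta$. By (A.1),

$$\begin{aligned}
0\le h(\theta)-r_\mu(\theta)&=2\tanh\mu\sum_{k>d}e^{-2\mu k}(1-\cos k\theta)\\
&\le e^{-\mu(d+1)}\,\frac{\tanh\mu}{\tanh(\mu/2)}\,\big(1-r_{\mu/2}(\theta)\big).
\end{aligned}$$

We have $\tanh\mu\le2\tanh(\mu/2)$, and

$$1-r_{\mu/2}\le\frac{\sinh^2\mu}{\sinh^2(\mu/2)}\,(1-r_\mu)\le4e^\mu(1-r_\mu).$$

Since $8e^{-\mu d}\le\nu$, it follows that

$$0\le h-r_\mu\le\nu\,(1-r_\mu).\tag{A.2}$$

*The circuit.* Let $|u\rangle=L^{-1/2}\sum_{j=1}^L|j\rangle$, and define

$$W=\big(2I\otimes|u\rangle\langle u|-I\big)\Big(I-2\sum_{j<i}T_j\otimes|j\rangle\langle j|\Big).$$

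A controlled application of $W$ or $W^\dagger$ costs one query, because unwanted branches can be routed to an address orthogonal to every $\Pi_j$. For every $\psi$,

$$(W+W^{-1})(\psi\otimes u)=2\,(I-2S_{i-1}/L)\psi\otimes u.$$

The operators $\langle u|W^k|u\rangle$ therefore satisfy the Chebyshev recurrence, with initial values $I$ and $I-2S_{i-1}/L$. They equal $\cos k\Theta$, where $0\le\Theta\le\pi I$ is defined by $S_{i-1}=L\sin^2(\Theta/2)$.

Finally, take

$$U_i=\sum_{k=0}^dW^k\otimes|k\rangle\langle k|,\qquad|\omega\rangle=|u\rangle\otimes\sum_{k=0}^d\sqrt{p_k}\,|k\rangle.$$

Both $U_i$ and its inverse use $d$ queries. The operator $E_i=h(\Theta)$ is a real polynomial in $S_{i-1}$, and (A.2) gives (5.2). $\blacksquare$
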